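\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Payoff Formula for the Modified HJB Equation
with Non-Constant Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mar\'{\i}n-Solano and Navas
(2009) on the modified HJB (Hamilton-Jacobi-Bellman) equation: a classical
solution with polynomial growth equals the expected discounted payoff of an
admissible control that attains the maximum in the equation. As in the original
argument, the payoff is integrable and the non-local term is computed along
that control. When the solution is divided by the discount factor of the final
time, the kernel of the non-local term becomes an exact derivative. The result
then follows from one application of the Dynkin formula and one change in the
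order of integration. This avoids a step of the original proof that uses the
conclusion. Nothing more is assumed if the discount rate is continuous. A merely
integrable rate is covered when the solution and its image under the generator
are integrable along the path.
\end{abstract}

\section{Introduction}

An agent whose discount rate is not constant will in general want to revise
earlier plans. Since Strotz (1956) and Pollak (1968), an agent who foresees
these revisions, and is called sophisticated, has been modelled as a family of
players, one for each date. In continuous time the value of such an agent is
described by an equation of Hamilton-Jacobi-Bellman type with a non-local term,
which records how the weights of future utilities change as the present moves
forward.

For deterministic problems, Karp (2007) obtained an equation of this kind as a
formal limit of discrete time games. Ekeland and Lazrak (2006) defined
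equilibria directly in continuous time and characterized them by an integral
equation and an equivalent differential one. Ekeland and Pirvu (2008) and
Ekeland, Mbodji and Pirvu (2010) used the integral equation to study consumption
and investment under uncertainty. General stochastic theories, in which the
unknown functions also depend on the date of evaluation, were developed by Yong
(2012) and by Bj\"{o}rk, Khapko and Murgoci (2016).

Mar\'{\i}n-Solano and Navas (2009) work with a single equation for a function
$V$ of time and state, the modified HJB equation. Their Theorem 1 states that a
classical solution with polynomial growth is the expected payoff of an
admissible control attaining the maximum in the equation. Their proof applies
the Dynkin formula to $V$. This leaves an integral of the unknown $V$ on the
right hand side, which is removed by substituting the formula to be proved at
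the intermediate times. The argument can be repaired, at the cost of an
additional uniqueness step.

In this paper we apply the Dynkin formula to $V(s,y)/\theta(T-s)$ instead, where
$\theta$ is the discount factor and $T$ is the horizon. The unknown then
disappears from the right hand side, and what remains is integrated by the
fundamental theorem of calculus. We make explicit two conventions of the
original proof: the payoff is integrable, and the non-local term is computed
along the maximizing control. If the discount rate is discontinuous, we also
need $V$ and its image under the generator to be integrable along the path,
which the original proof needs for every rate.

The ingredients have precedents. Integrating factors and the Dynkin formula are
the usual tools for verification theorems (see Fleming and Soner (2006)). For
problems without running utility, the division by $\theta(T-s)$ is used by
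Ekeland and Pirvu (2008, Appendices B and D), and the same scaling is noted by
Mar\'{\i}n-Solano and Navas (2009, Section 3.2). The derivative of the quotient
$\theta(\tau-s)/\theta(T-s)$ appears in equation (5.18) of Ekeland and Pirvu
(2008), where a scalar integral equation for power utility is put in
differential form. Our contribution is to observe that these two devices
together prove the general theorem.

The paper has four more sections. Section 2 fixes the model. Section 3 states
the modified HJB equation and proves the theorem. Section 4 compares the proof
with earlier ones, and Section 5 concludes.

\section{The Model}

The state $x(s)\in X\subseteq\mathbb{R}^n$ is driven by a control $u(s)\in U$
and a Wiener process $w$ through
\[
dx(s)=f(s,x(s),u(s))\,ds+\bar{\Sigma}(s,x(s),u(s))\,dw(s)\; ,\qquad x(t)=x\; .
\]
For $v\in U$, the generator acts on functions $\Phi(s,y)$
by\footnote{The factor $1/2$ is present in the HJB equation of
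Mar\'{\i}n-Solano and Navas (2009), but is missing from their display of
$A^v$. All our references to that paper are to the version of March 4, 2009.}
\[
A^v\Phi=\Phi_s+\Phi_y\cdot f(s,y,v)
+\frac{1}{2}\,\mathrm{tr}\left(\bar{\Sigma}\bar{\Sigma}^\prime(s,y,v)\,\Phi_{yy}\right)\; .
\]
The discount rate $r$ is an integrable function on $[0,T]$, and the discount
factor is $\theta(\tau)=\exp\left(-\int_0^\tau r(s)\,ds\right)$. Hence $\theta$
is absolutely continuous, bounded and bounded away from zero, with $\theta(0)=1$
and $\theta^\prime=-r\theta$ almost everywhere. Given a running utility
${\cal L}$ and a final utility $F$, the payoff of the agent who decides at time
$t$ is
\[
E\left[\int_t^T\theta(\tau-t)\,{\cal L}(\tau,x(\tau),u(\tau))\,d\tau
+\theta(T-t)F(x(T))\right]\; .
\]

We use the notion of admissibility of Mar\'{\i}n-Solano and Navas (2009). An
{\sl admissible system} with initial data $(t,x)$ consists of a filtered
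probability space $(\Omega,\{{\cal F}_s\},P)$ and two adapted processes on
$[t,T]$. The state $x(\cdot)$ starts at $x$ and is right continuous with left
limits, and the control $u(\cdot)$ is jointly measurable. It is part of the
definition that the Dynkin formula
\begin{equation}\label{dynkin}
E\,\Phi(T,x(T))-\Phi(t,x)=E\int_t^T A^{u(s)}\Phi(s,x(s))\,ds
\end{equation}
holds for every $\Phi$ of class $C^{1,2}$ such that $\Phi$ and $A^v\Phi$ have
polynomial growth, $E|\Phi(T,x(T))|<\infty$ and
$E\int_t^T|A^{u(s)}\Phi(s,x(s))|\,ds<\infty$.

\section{Dynamic Programming Equation}

\subsection{The Modified HJB Equation}

The modified HJB equation is
\begin{equation}\label{hjb}
r(T-s)V(s,y)+K(s,y)=\max_{v\in U}\left\{{\cal L}(s,y,v)+A^vV(s,y)\right\}\; ,
\end{equation}
with final condition $V(T,y)=F(y)$ and non-local term
\begin{equation}\label{K}
K(s,y)=E_{s,y}\int_s^T\theta(\tau-s)\left[r(\tau-s)-r(T-s)\right]\ell(\tau)\,d\tau\; .
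\end{equation}
Here $\ell(\tau)={\cal L}(\tau,x^*(\tau),u^*(\tau))$ is the utility along the
maximizing control $u^*$ and its state $x^*$, and $E_{s,y}$ is the expectation
given $x^*(s)=y$.

Two conventions are implicit when these formulas are applied to an admissible
system $\pi^*$ with state $x^*$, control $u^*$ and initial data $(t,x)$. First,
the payoff exists:
\begin{equation}\label{int}
E\int_t^T|\ell(\tau)|\,d\tau+E|F(x^*(T))|<\infty\; .
\end{equation}
Second, the expectation in (\ref{K}) refers to the continuation of $\pi^*$
itself. That is, for almost every $s\in[t,T]$, almost surely,
\begin{equation}\label{cons}
K(s,x^*(s))=E\left[\left.\int_s^T\theta(\tau-s)\left[r(\tau-s)-r(T-s)\right]
\ell(\tau)\,d\tau\,\right|{\cal F}_s\right]\; .
\end{equation}
For a feedback rule with a well-posed state equation, (\ref{cons}) is just
(\ref{K}) together with the Markov property. The original proof uses it to
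evaluate $E\int_t^TK(s,x^*(s))\,ds$, and Remark \ref{example} shows that it
cannot be dropped.

\subsection{The Payoff Formula}

The idea is to measure all utilities in units of final utility. In these units
the agent at time $s$ gives the utility of time $\tau$ the weight
$\theta(\tau-s)/\theta(T-s)$, and the non-local term is the rate of change of
these weights.

\begin{theorem}[Mar\'{\i}n-Solano and Navas]\label{main}
Let $V$ be a solution of class $C^{1,2}$ of (\ref{hjb}-\ref{K}), with
$V(T,\cdot)=F$, such that $V$ and $A^vV$ have polynomial growth. Let $\pi^*$ be
an admissible system with initial data $(t,x)$ satisfying
(\ref{int}-\ref{cons}), and let $u^*(s)$ attain the maximum in (\ref{hjb}) at
$(s,x^*(s))$ for almost all $(s,\omega)$. If $r$ is not continuous, assume also
that $V(s,x^*(s))$ and $A^{u^*(s)}V(s,x^*(s))$ are integrable on
$[t,T]\times\Omega$. Then
\[
V(t,x)=E\left[\int_t^T\theta(\tau-t)\,\ell(\tau)\,d\tau
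+\theta(T-t)F(x^*(T))\right]\; .
\]
\end{theorem}

\noindent{\bf Proof:} We write $A$ for $A^{u^*(s)}$ and evaluate functions of
$(s,y)$ at $(s,x^*(s))$. For $t\leq s\leq\tau\leq T$, put
\[
\Phi(s,y)=\frac{V(s,y)}{\theta(T-s)}\; ,\qquad
q(s,\tau)=\frac{\theta(\tau-s)}{\theta(T-s)}\; .
\]
The derivative $q_s(s,\tau)=q(s,\tau)[r(\tau-s)-r(T-s)]$ is the kernel in
(\ref{cons}) divided by $\theta(T-s)$. Therefore (\ref{hjb}) and (\ref{cons})
give, for almost every $s$, almost surely,
\begin{align}
A\Phi&=\frac{AV-r(T-s)V}{\theta(T-s)}=\frac{K-\ell(s)}{\theta(T-s)}\nonumber\\
&=E\left[\left.\int_s^Tq_s(s,\tau)\,\ell(\tau)\,d\tau\,\right|{\cal F}_s\right]
-q(s,s)\,\ell(s)\; .\label{key}
\end{align}
Since $q$ is bounded and
$\int_t^\tau|q_s(s,\tau)|\,ds\leq2\|q\|_\infty\|r\|_{L^1}$, condition
(\ref{int}) shows that $A\Phi$ is integrable on $[t,T]\times\Omega$ and that
Fubini's theorem applies.

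If $r$ is continuous, $\Phi$ inherits the smoothness and growth of $V$, and
$\Phi(T,\cdot)=F$. So (\ref{dynkin}) holds for $\Phi$, and by (\ref{key})
\begin{align}
E\,F(x^*(T))-\frac{V(t,x)}{\theta(T-t)}
&=E\int_t^T\left[\int_t^\tau q_s(s,\tau)\,ds-q(\tau,\tau)\right]\ell(\tau)\,d\tau
\nonumber\\
&=-E\int_t^Tq(t,\tau)\,\ell(\tau)\,d\tau\; .\label{end}
\end{align}
Multiplying by $\theta(T-t)$ gives the result.

If $r$ is not continuous, $q(\cdot,\tau)$ is still absolutely continuous, so
(\ref{end}) remains valid once we know (\ref{dynkin}) for $\Phi$. This follows
by approximation. Let $\varphi(s)=1/\theta(T-s)$ and $m(s)=E|V(s,x^*(s))|$. The
measure $\mu=(1+m(s))\,ds$ on $[t,T]$ is finite, and
$\varphi^\prime\in L^1(\mu)$ because $\varphi^\prime V=A\Phi-\varphi AV$ is
integrable. Choose continuous $\psi_k\to\varphi^\prime$ in $L^1(\mu)$ and put
$\varphi_k(s)=1-\int_s^T\psi_k$, so that $\varphi_k\to\varphi$ uniformly. Then
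(\ref{dynkin}) holds for $\varphi_kV$, and it passes to the limit because
\[
E\int_t^T|A(\varphi_kV)-A\Phi|\,ds\leq
\|\varphi_k-\varphi\|_\infty\,E\int_t^T|AV|\,ds
+\|\psi_k-\varphi^\prime\|_{L^1(\mu)}\to0\; .
\]
\hfill$\Box$

\begin{remark}\label{hyp}
The integrability conditions in Theorem \ref{main} are not written in the
original statement, which also leaves the regularity of $r$ unspecified. The
original proof uses all of them, for every $r$: it takes the expectations in
(\ref{int}), applies (\ref{dynkin}) to $V$, and treats $V(s,x^*(s))$ as a
conditional expectation of the payoff. The conditions on $V$ and $AV$ follow
from polynomial growth as soon as the state and the control have the
corresponding moments, integrably in time. For continuous $r$ our proof does not
need them, since $V$ does not occur in the last member of (\ref{key}).
\end{remark}

\begin{remark}\label{example}
The conclusion can fail if $K$ is computed with one maximizer and the payoff
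with another. Let $r$ be continuous and strictly decreasing, and take
$X=\mathbb{R}$, $U=[0,1]$, $dx=u\,ds$, ${\cal L}(s,y,v)=-v\,\theta(T-s)$ and
$F(y)=y$. For $V(s,y)=\theta(T-s)y$ we have ${\cal L}+A^vV=r(T-s)V$ for all
$v$. Thus $V$ solves (\ref{hjb}) with $K=0$, which is the non-local term of the
rule $u\equiv0$, and every control is a maximizer. However, the payoff of
$u\equiv1$ is
\[
V(t,x)+\int_t^T\left[\theta(T-t)-\theta(s-t)\theta(T-s)\right]ds\; .
\]
This exceeds $V(t,x)$ for $t<T$, because $\theta(a+b)>\theta(a)\theta(b)$ for
$a,b>0$.
\end{remark}

\section{Comparison between the Different Proofs}

Mar\'{\i}n-Solano and Navas (2009, Section 3.3) apply (\ref{dynkin}) to $V$,
split the double integral coming from $K$ into two parts, and transform each
part separately. In the part containing $r(T-s)$ they replace
$\int_s^T\theta(\tau-s)\ell(\tau)\,d\tau$, under the expectation, by
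$V(s,x^*(s))-\theta(T-s)F(x^*(T))$. This is the assertion of the theorem at time
$s$. Without that replacement, their calculation yields only
\[
D(t)=-\int_t^Tr(T-s)D(s)\,ds\; ,
\]
where
\[
D(s)=E\left[V(s,x^*(s))-\int_s^T\theta(\tau-s)\ell(\tau)\,d\tau
-\theta(T-s)F(x^*(T))\right]\; .
\]
To finish along these lines, one establishes the same identity from every
intermediate starting time and then deduces $D=0$ from Gronwall's inequality.
The proof in Section 3 needs neither the splitting of $K$ nor these two
additional steps. It uses the Dynkin formula only on $[t,T]$, the interval for
which admissibility provides it.

Bj\"{o}rk, Khapko and Murgoci (2016, Theorems 5.1 and 6.1) identify the solution
of their extended HJB system with the payoff, and they also prove the
equilibrium property. They assume a family of smooth solutions of auxiliary
backward equations, indexed by the point of evaluation, together with square
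integrability conditions. It\^{o}'s formula is applied to the members of the
family, to its diagonal and to $V$. The hypotheses of Theorem \ref{main} do not
supply such a family. In our proof the explicit weight $q$ takes its place, and
no conditional expectation is ever differentiated.

Ekeland and Lazrak (2006, Proposition 3) show that the differential and integral
equations are equivalent in a deterministic growth model, with the final utility
kept inside the non-local term. In stochastic models, Ekeland and Pirvu (2008,
Lemma 3.10) and Ekeland, Mbodji and Pirvu (2010, Lemma 4.2) pass from the
integral equation to the differential one, assuming smooth solutions of
auxiliary equations. This is the direction opposite to Theorem \ref{main}.

\section{Concluding remarks}

The coefficient $r(T-s)$ and the kernel
$\theta(\tau-s)[r(\tau-s)-r(T-s)]$ of the modified HJB equation have a common
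origin, since both arise from differentiating after a division by
$\theta(T-s)$. Once this is seen, the payoff formula reduces to the two
computations (\ref{key}) and (\ref{end}).

Like the original theorem, Theorem \ref{main} identifies a given classical
solution with a payoff. It does not address the existence of solutions or the
comparison with deviating controls. The proof uses the discount factor only
through the weight $q$, which suggests trying the same normalization in models
where running and final utilities are discounted at different rates.

\begin{thebibliography}{99}

\bibitem{BKM} Bj\"{o}rk, T., Khapko, M. and Murgoci, A. (2016). Time
inconsistent stochastic control in continuous time: theory and examples.
arXiv:1612.03650.

\bibitem{EL} Ekeland, I. and Lazrak, A. (2006). Being serious about
non-commitment: subgame perfect equilibrium in continuous time.
arXiv:math/0604264.

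\bibitem{EMP} Ekeland, I., Mbodji, O. and Pirvu, T.A. (2010). Time consistent
portfolio management. arXiv:1008.3407.

\bibitem{EP} Ekeland, I. and Pirvu, T.A. (2008). On a non-standard stochastic
control problem. arXiv:0806.4026.

\bibitem{FS} Fleming, W.H. and Soner, H.M. (2006). Controlled Markov Processes
and Viscosity Solutions. Springer, New York.

\bibitem{Ka} Karp, L. (2007). Non-constant discounting in continuous time.
Journal of Economic Theory 132, 557-568.

\bibitem{MN} Mar\'{\i}n-Solano, J. and Navas, J. (2009). Consumption and
portfolio rules for time-inconsistent investors. arXiv:0901.2484, version of
March 4, 2009.

\bibitem{Po} Pollak, R.A. (1968). Consistent planning. Review of Economic
Studies 35, 201-208.

\bibitem{St} Strotz, R.H. (1956). Myopia and inconsistency in dynamic utility
maximization. Review of Economic Studies 23, 165-180.

\bibitem{Yo} Yong, J. (2012). Time-inconsistent optimal control problems and the
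equilibrium HJB equation. arXiv:1204.0568.

\end{thebibliography}
\end{document}
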